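# When to Pay for Tighter Value Function Bounds in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for Bayesian reinforcement learning (BRL) divides its time between expanding nodes and computing tighter value bounds. If one bound computation costs as much as $c$ expansions, computing bounds at every node, or at fixed depth intervals, can lose a factor of order $c$. In this paper, we present a tree search algorithm that competes with every choice of expansions and bound computations, even one made with full knowledge of the problem. With deterministic transitions, it matches any competitor's upper bound at $(1+o(1))\log_2 c$ times the competitor's cost. We prove that this ratio is optimal, including the leading constant. With stochastic transitions, some slack is unavoidable. For reusable bounds, a class that includes those of Lee and Kim (2015), we show that the optimal ratio for closing the gap is $\Theta(\log c)$ against competitors whose consistent upper bounds are looser by any fixed factor above two. The algorithm also chooses among bounds of different costs.

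## Introduction

A Bayes-optimal agent plans in a tree whose nodes are beliefs about its environment. This tree is too large to search exhaustively, so real-time algorithms grow a small part of it, guided by upper and lower bounds on the value. Tight bounds can save many expansions, but they take time to compute. The agent's deadline applies to the sum of the two costs.

Lee and Kim (2015) addressed this tension by computing tight bounds at some nodes and reusing them at descendants. A horizon $\eta$ sets the effort of each computation, and a second parameter $\eta_{\min}$ sets how often it is repeated. Their analysis counts only expansions, and the two parameters are set by hand. This leaves open *where a search should pay for tighter bounds, and how much*. Whether a computation is worthwhile depends on a bound that has not been computed and a subtree that has not been generated.

In this paper, we show that this lack of knowledge costs only a logarithmic factor, and that the logarithm is necessary. Our algorithm partitions the expanded tree into pieces. After enough work in a piece, it computes a bound at a weighted centroid of that piece, which is usually a node expanded long before. We prove that this limits the work wasted below *every* node at which a competitor might have computed a bound. We then combine the schedule with a randomized expansion rule for stochastic transitions. The results use only two monotonicity properties of the bounds, so they also cover tree search for MDPs and POMDPs, and branch-and-bound on a fixed branching tree.

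## Background and Related Work

We consider a Markov decision process (MDP) whose states form a tree with root $x_0$. Each node $x$ has finitely many actions. Action $a$ yields a bounded reward $R(x,a)$ and leads to one of finitely many children $y$ with probability $P(y|x,a)$. We write $x\preceq y$ if $y$ is $x$ or a descendant of $x$. The Bellman operator is

$$\mathcal Bf(x)=\max_a\Big[R(x,a)+\gamma\sum_yP(y|x,a)f(y)\Big],$$

and the optimal value $V^*$ is its bounded fixed point for $\gamma<1$. Finite trees with $\gamma\le1$ are also allowed, with value and bounds zero at terminal nodes. An upper bound $U$ is *consistent* if $\mathcal BU\le U$.

Model-based BRL with states $S$ and actions $A$ is an instance of this model (Duff 2002). A node is a history, which determines a state $s$ and a belief $b$. Under independent Dirichlet priors, $b$ consists of count vectors $n_b^{s,a}$, and the next state has distribution $n_b^{s,a}/\|n_b^{s,a}\|_1$. Lee and Kim (2015) search this tree with AEMS (Ross et al. 2008), using bounds that build on the virtual transitions of Araya-López, Thomas, and Buffet (2012).

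Most guarantees for heuristic search treat bounds as free. Examples are the optimal efficiency of A\* (Dechter and Pearl 1985), the comparison of heuristics for AO\* (Chakrabarti, Ghose, and DeSarkar 1987), and the rates of optimistic planning (Buşoniu and Munos 2012).

The closest work on our question concerns metareasoning for A\*. Lazy A\* postpones an expensive heuristic until a node is about to be expanded, and its rational variant skips the computation when the estimated benefit is small (Tolpin et al. 2013). Selective max learns which heuristic to compute (Domshlak, Karpas, and Markovitch 2012). In branch-and-cut, a skip factor controls how often relaxations are strengthened (Balas, Ceria, and Cornuéjols 1996). To our knowledge, none of these methods has a worst-case guarantee of order $o(c)$ against the best schedule.

We borrow several ideas from other areas. Comparison with the cheapest proof comes from priced information (Charikar et al. 2002), and handicapping the competitor comes from online algorithms (Sleator and Tarjan 1985). Vertex rankings, which centroids provide on trees, give logarithmic ratios for online hitting set (Even and Smorodinsky 2014). Medians under multiplicative weights are used for binary search in graphs (Emamjomeh-Zadeh, Kempe, and Singhal 2016). In those two settings the graph is given, and the logarithm is of its size. Here the tree grows during the search, and the logarithm is of $c$ alone.

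## Bounds with a Price

Expanding a node costs 1 and reveals its rewards, transition probabilities and children. A node is *generated* if it is the root or a child of an expanded node. Free bounds $L_0\le V^*\le U_0$ are available at all generated nodes, and $\Delta=\sup_x(U_0(x)-L_0(x))$ is finite.

There are also $J$ levels of expensive bounds. An *evaluation* $(z,j)$ at a generated node $z$ costs $c_j\ge1$. It defines bounds $L_j^z\le V^*\le U_j^z$ on the subtree of $z$. These can be *read* at generated descendants within $r_j$ steps of $z$, where $0\le r_j\le\infty$. We call the bounds *reusable* if every $r_j=\infty$. We make two assumptions.

- **(A1)** $U_0$ and every $U_j^z$ are consistent.
- **(A2)** Fresher bounds are at least as tight. If $z\preceq x\preceq y$, then $L_j^z(y)\le L_j^x(y)$ and $U_j^x(y)\le U_j^z(y)$.

An ordinary consistent heuristic is the case where $r_j=0$ and the bounds do not depend on $z$.

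A *search tree* $\mathcal T=(E,M)$ consists of a finite set $E$ of expanded nodes and a finite set $M$ of evaluations. Its cost is $|E|+\sum_{(z,j)\in M}c_j$. Its *fringe* consists of the generated nodes outside $E$. At a fringe node, $U_{\mathcal T}$ is the smallest upper bound readable there, including $U_0$. At a node of $E$, it is the minimum of that number and $\mathcal BU_{\mathcal T}$. We define $L_{\mathcal T}$ in the same way with maxima. Then $L_{\mathcal T}\le V^*\le U_{\mathcal T}$.

We now check that the bounds of Lee and Kim fit this model. Let

$$\mathcal K_b^{s,a}(m)=\Big\{\tfrac{n_b^{s,a}+\nu}{\|n_b^{s,a}+\nu\|_1}:\ \nu\in\mathbb R_{\ge0}^S,\ \|\nu\|_1\le m\Big\}.$$

This is the convex hull of the distributions obtained by adding $m$ virtual transitions to a single state. Put $u_d^b=U_0=R_{\max}/(1-\gamma)$ for $d\ge\eta$, and for $d<\eta$ put

$$u_d^b(s)=\max_a\ \max_{p\in\mathcal K_b^{s,a}(d+1)}\sum_{s'}p(s')\big[R(s,a,s')+\gamma u_{d+1}^b(s')\big].\tag{1}$$

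The lower table $l_d^b$ starts from $L_0=R_{\min}/(1-\gamma)$ and minimizes over $p$. An evaluation at a node with belief $b$ assigns $[l_d^b(s),u_d^b(s)]$ to each descendant at distance $d$ with state $s$. The tables take $O(\eta|S|^2|A|)$ operations and an expansion takes $O(|S||A|)$, so we set $c=\eta|S|$.

**Theorem 1.** *These tables are valid reusable bounds satisfying (A1) and (A2). Increasing $\eta$ does not loosen them.*

*Proof.* If $b'$ follows from $b$ by $k$ transitions, then

$$\mathcal K_{b'}^{s,a}(m)\subseteq\mathcal K_b^{s,a}(m+k).\tag{2}$$

Taking $m=0$ shows that the true predictive distribution at distance $d$ is feasible in Eq. (1). Together with $\mathcal BU_0\le U_0$ and $\mathcal BL_0\ge L_0$, this gives $\mathcal Bu\le u$ and $\mathcal Bl\ge l$ on the subtree. This proves (A1), and validity follows by iterating $\mathcal B$.

For (A2) we need $u_d^{b'}\le u_{d+k}^b$. This holds for $d+k\ge\eta$, since every entry is at most $U_0$. For smaller $d$ it follows from Eq. (2) by backward induction. The same induction compares two horizons. The lower tables are symmetric. □

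## Real-Time Heuristic Search with Scheduled Bounds

Fix the current search tree and let $g=U_{\mathcal T}-L_{\mathcal T}$. At $x\in E$, let $\pi(x)$ attain the maximum in $\mathcal BU_{\mathcal T}(x)$, and write

$$\bar f(x)=\gamma\sum_yP(y|x,\pi(x))f(y).$$

The definitions give $U_{\mathcal T}\le R(\cdot,\pi)+\bar U_{\mathcal T}$ and $L_{\mathcal T}\ge R(\cdot,\pi)+\bar L_{\mathcal T}$ on $E$. Hence

$$g\le\bar g\quad\text{on }E.\tag{3}$$

As in AEMS, the error contribution of a fringe node is $e(y)=\gamma^{\mathrm{depth}(y)}\Pr^\pi(y)g(y)$. By Eq. (3), the total contribution $\Sigma$ satisfies $g(x_0)\le\Sigma\le\Delta$. When $g(x_0)>0$, we use two distributions on the fringe:

- $q_1(y)=e(y)/\Sigma$.
- $q_0$ is the endpoint distribution of a walk from the root that moves from $x$ to $y$ with probability proportional to $P(y|x,\pi(x))g(y)$. This is the sampling rule of Bounded RTDP (McMahan, Likhachev, and Gordon 2005).

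The schedule has parameters $\lambda\in(1,2)$ and positive integers $m_1,\dots,m_J$. A *$j$-piece* is a connected component of the expanded nodes that have not been evaluated at level $j$. Each piece has a counter, and each of its nodes has a weight for that level. A *centroid* is a node whose removal leaves components of at most half the total weight. One always exists: take a deepest node whose subtree in the piece has more than half the weight.

**Algorithm 1** Centroid Search

```
while time remains and g(x0) > 0 do
    Draw a fringe node y from (q0 + q1)/2 and expand it
    for j = 1, ..., J do Schedule(y, j)
    Update the upper and lower bounds
end while
```

**Algorithm 2** Schedule$(y,j)$

```
Give y weight 1 and add it to the j-piece of its parent
  (if there is none, start a new piece with counter 0)
Increase the counter of this piece by 1
if the counter equals m_j then
    Multiply every weight in the piece by λ
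    Evaluate a centroid of the piece at level j and remove it
    Make each remaining component a piece with counter 0
end if
```

Each expansion increases one counter per level. Therefore $N$ iterations cost at most $\alpha N$, where

$$\alpha=1+\sum_jc_j/m_j.\tag{4}$$

Call a fringe node $y$ *exposed to* $(z,j)$ if $z\preceq y$ and no node on the path from $z$ to $y$ has been evaluated at level $j$. The schedule limits such work for all $z$ simultaneously.

**Lemma 1.** *For every node $z$ and level $j$, and for any order of expansions, the number of nodes expanded while exposed to $(z,j)$ is at most*

$$h_j=m_j\Big(1+\log_\lambda\frac{\lambda m_j}{2-\lambda}\Big).$$

*Proof.* Let $B=\lambda m_j/(2-\lambda)$. We claim that between calls, every $j$-piece has weight at most $B$ plus its counter. Adding a node increases both quantities by one. After a split, each component has weight at most $\lambda(B+m_j)/2=B$. This proves the claim.

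If $z$ survives $s$ splits of its piece, its weight is $\lambda^s\le B$. So its piece is split at most $1+\log_\lambda B$ times, counting the split that evaluates $z$. At most $m_j$ nodes, including $z$ itself, join its piece before each next split. Every node expanded while exposed to $(z,j)$ joins that piece, and no node is exposed once $z$ has been evaluated. □

Our cost measure omits bookkeeping, which is modest. Both distributions can be sampled by one downward walk if nodes store their summed error contributions. A split involves at most $B+m_j$ nodes. By (A2), only these nodes and their children need to read the new bounds, after which ancestors are updated as in AEMS.

## Analysis on the Total Cost of Search

**Definition 1.** *A competitor of looseness $w\ge1$ is any search tree $\mathcal C=(C,Z)$ in which each upper bound $U$, with corresponding lower bound $L$, is replaced by a consistent function*

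$$\hat U\ge L+w(U-L).$$

*We write $W_0$ for its resulting upper bound at the root, and set $N_{\mathcal C}=|C|+\sum_{(z,j)\in Z}h_j$.*

For $w=1$ the competitor may use exactly our bounds. It may choose $C$ and $Z$ with full knowledge of the problem.

Fix a competitor. Call a fringe node of our tree *useful* if it belongs to $C$ or is exposed to some evaluation in $Z$. By Lemma 1, the algorithm makes at most $N_{\mathcal C}$ useful expansions in total. It remains to show that useful nodes are drawn often.

We first extend the competitor's bound to all nodes. Consider the topmost nodes $\ell$ at which its backed-up upper bound equals one of its readable upper bounds, and call that bound function $\varphi_\ell$. Its fringe nodes satisfy this equality, so every node outside the subtrees of these $\ell$ belongs to $C$. Define $W=\varphi_\ell$ on the subtree of each $\ell$, and let $W$ be the competitor's backed-up bound elsewhere. Then $W(x_0)=W_0$, $W\ge V^*$ and $\mathcal BW\le W$.

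Consequently, $D=W-U_{\mathcal T}$ satisfies

$$D\ge\bar D\ \text{ on }E,\qquad D\ge-g\ \text{ at every generated node}.\tag{5}$$

Call a generated node *settled* if $D\ge(w-1)g$ there.

**Lemma 2.** *If a fringe node $y$ is not useful, then some $v\preceq y$ is settled. If the bounds are reusable, $y$ itself is settled.*

*Proof.* The quantity $L+w(U-L)$ does not increase when the interval $[L,U]$ shrinks. So $v$ is settled whenever $W(v)\ge L+w(U-L)$ for some interval $[L,U]$ containing $[L_{\mathcal T}(v),U_{\mathcal T}(v)]$.

Since $y\notin C$, it lies in the subtree of some $\ell$. If $\varphi_\ell=\hat U_0$, then $y$ is settled.

Otherwise $\varphi_\ell=\hat U_j^z$, where $(z,j)\in Z$ and $\ell$ is within $r_j$ steps below $z$. Since $y$ is not exposed to $(z,j)$, our tree has an evaluation $(x,j)$ with $z\preceq x\preceq y$. Let $v$ be the deeper of $x$ and $\ell$. Then $v$ is within $r_j$ steps of $x$, so this evaluation is readable at $v$. By (A2), our interval at $v$ lies in $[L_j^z(v),U_j^z(v)]$. As $W(v)=\hat U_j^z(v)$, the node $v$ is settled. If $r_j=\infty$, the same argument works with $v=y$. □

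Without reuse, a settled node may have descendants with much wider intervals, and these can absorb most of $q_1$. The next lemma shows that $q_0$ compensates.

**Lemma 3.** *Let $F$ be the set of useful fringe nodes and suppose $G=g(x_0)>0$. Then, with $0^0=1$,*

$$(w-1)G-D(x_0)\le w\,\big(\Sigma\, q_1(F)\big)^{1/w}\big(G\,q_0(F)\big)^{1-1/w}.\tag{6}$$

*If the bounds are reusable, then also*

$$(w-1)\Sigma-D(x_0)\le w\,\Sigma\, q_1(F).\tag{7}$$

*Proof.* For Eq. (7), unroll $D\ge\bar D$ down to the fringe. There $D\ge-g$ on $F$, and $D\ge(w-1)g$ outside $F$ by Lemma 2. Thus

$$D(x_0)\ge(w-1)\Sigma(1-q_1(F))-\Sigma q_1(F),$$

which is Eq. (7).

For Eq. (6), let $\theta=1/w$. Define $f=g\mathbf 1_F$ on the fringe and $f=\bar f$ on $E$, so that $f(x_0)=\Sigma q_1(F)$. Let $p(x)$ be the probability that the $q_0$-walk started at $x$ ends in $F$, with $p(x)=0$ if $g(x)=0$. We prove by upward induction that, if no proper ancestor of $x$ is settled,

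$$(w-1)g(x)-D(x)\le w\,f(x)^\theta\big(g(x)p(x)\big)^{1-\theta}.\tag{8}$$

If $x$ is settled, the left side is nonpositive. By Eq. (5), this includes the case $g(x)=0$.

If $x$ is an unsettled fringe node, it is useful by Lemma 2. The right side is then $wg(x)$, and Eq. (8) follows from $D\ge-g$.

Otherwise $x\in E$ is unsettled, and Eq. (8) holds at its children. Summing with weights $\gamma P(y|x,\pi(x))$, and applying Eq. (5) and Hölder's inequality, gives

$$(w-1)\bar g(x)-D(x)\le w\,f(x)^\theta\big(\bar g(x)p(x)\big)^{1-\theta}.$$

Here we used $\overline{gp}(x)=\bar g(x)p(x)$, which holds by the definition of the walk. Equivalently, $\psi(\bar g(x))\le wf(x)^\theta p(x)^{1-\theta}$, where

$$\psi(t)=\frac{(w-1)t-D(x)}{t^{1-\theta}}.$$

Since $(w-1)\theta=1-\theta$, we have

$$\psi'(t)=(1-\theta)\,t^{\theta-2}\,(t+D(x)).$$

By Eq. (5), this is nonnegative for $t\ge g(x)$. Eq. (3) therefore gives $\psi(g(x))\le\psi(\bar g(x))$, which proves Eq. (8). At the root, Eq. (8) is Eq. (6). □

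We can now state the main guarantee. The algorithm is not told $w$, $\delta$ or $\epsilon$, so the statements hold for all competitors and accuracies at once.

**Theorem 2.** *For every competitor $\mathcal C$ of looseness $w$, Algorithm 1 has the following properties.*

*(a) If $w=1$ and transitions are deterministic, it reaches $U_{\mathcal T}(x_0)\le W_0$ at cost at most $\alpha N_{\mathcal C}$.*

*(b) If $w=1$ and $\delta>0$, it reaches $U_{\mathcal T}(x_0)\le W_0+\delta$ at expected cost at most $2(\Delta/\delta)\,\alpha N_{\mathcal C}$.*

*(c) Let $w>2$, $\epsilon>0$ and $W_0\le V^*(x_0)+\epsilon$. With reusable bounds, it reaches $U_{\mathcal T}(x_0)-L_{\mathcal T}(x_0)\le\epsilon$ at expected cost at most*

$$\frac{2w}{w-2}\,\alpha N_{\mathcal C}.$$

*For arbitrary $r_j$, the same holds with an additional factor $(\Delta/\epsilon)^{1/w}$.*

*Proof.* Suppose that, until the target is reached, each expansion is useful with conditional probability at least $\beta$. Let $N$ be the number of iterations needed. The expected number of useful expansions is at least $\beta\sum_{t\ge1}\Pr(N\ge t)=\beta\,\mathbb E[N]$, and it is at most $N_{\mathcal C}$. By Eq. (4), the expected cost is at most $\alpha N_{\mathcal C}/\beta$. We now find $\beta$ in each case. Since $W_0\ge V^*(x_0)$, we always have $G>0$ before the target is reached.

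For $w=1$, Eq. (6) reads $U_{\mathcal T}(x_0)-W_0\le\Sigma q_1(F)$. In (a), $q_0$ and $q_1$ are the same point mass and $q_1(F)>0$, so every expansion is useful. In (b), $q_1(F)\ge\delta/\Delta$, so we may take $\beta=\delta/(2\Delta)$.

In (c), before the target is reached, $D(x_0)\le\epsilon<G\le\Sigma\le\Delta$. With reusable bounds, Eq. (7) gives $q_1(F)\ge(w-2)/w$. In general, Eq. (6) gives

$$\max\{q_0(F),q_1(F)\}\ge\frac{w-2}{w}\Big(\frac G\Sigma\Big)^{1/w}\ge\frac{w-2}{w}\Big(\frac\epsilon\Delta\Big)^{1/w}.$$

Mixing the two distributions loses at most a factor of two. □

Part (c) covers every competitor that closes its own gap to $\epsilon$. In fact, the competitor need not pay for any lower bound.

**Corollary 1.** *If $J=1$ and $c_1=c$, there are parameters depending only on $c$ for which, as $c\to\infty$,*

$$\alpha N_{\mathcal C}\le(1+o(1))\log_2c\cdot\mathrm{cost}(\mathcal C).$$

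*For general $J$ and $c=\max_jc_j$, there are parameters depending only on the costs for which*

$$\alpha N_{\mathcal C}\le2|C|+O\big(J\log(2Jc)\big)\sum_{(z,j)\in Z}c_j.$$

*Proof.* For the first claim, let $k=\log_2c$, $m_1=\lceil c/\sqrt k\rceil$ and $\lambda=2-1/k$. Then $\alpha\le1+\sqrt k$, and for large $c$,

$$\alpha h_1\le(m_1+c)\big(1+\log_\lambda(2ck)\big)=(1+o(1))\,ck.$$

For the second, let $\lambda=3/2$ and $m_j=\lceil Jc_j\rceil$. Then $\alpha\le2$ and $h_j=O(Jc_j\log(2Jc))$. □

With the second setting, evaluations never take more than half of our cost. The logarithm multiplies only what the competitor spent on evaluations.

**Corollary 2.** *For the bounds of Lee and Kim with horizon $\eta$, Theorem 2 holds with $\alpha N_{\mathcal C}$ replaced by $O(\log(2\eta|S|))\,\mathrm{cost}(\mathcal C)$. If the competitor may choose any horizon up to $\eta$ at each evaluation, it holds with $O(\log(2\eta)\log(2\eta|S|))\,\mathrm{cost}(\mathcal C)$.*

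*Proof.* The first claim follows from Theorem 1 and Corollary 1. For the second, use the horizons $1,2,4,\dots,2^{\lceil\log_2\eta\rceil}$ as levels. Assign each of the competitor's evaluations to the first level whose horizon is at least as large. This at most doubles its cost. That level has tighter intervals by Theorem 1, so the competitor's function $\hat U$ still satisfies Definition 1. □

Thus neither the effort nor the frequency of bound computations needs to be tuned to the problem.

## Limits of Any Schedule

We now show that the ratio is optimal for algorithms that access the problem through expansions and evaluations. The constructions are finite trees with $\gamma=1$ and all lower bounds zero. For $\gamma<1$, multiply the rewards and bounds at depth $d$ by $\gamma^{-d}$.

**Theorem 3.** *Fix $w\ge1$ and $r_1$, and let $J=1$ and $c_1=c\to\infty$. For every randomized algorithm there is a problem satisfying (A1) and (A2), with deterministic transitions and at most two actions per node, such that:*

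- *a competitor of looseness $w$ determines $V^*(x_0)$ exactly at cost $(1+o(1))c$;*
- *the algorithm needs expected cost at least $(1-o(1))\,c\log_2c$ to reach $U_{\mathcal T}(x_0)\le V^*(x_0)+1$.*

*Proof.* Let $n=\lfloor c/\log_2c\rfloor$ and $v_i=(2w)^{i+1}$. Take a path $x_0,\dots,x_n$, and attach to each $x_i$ a side path $P_i$ ending in a terminal node. We say that $x_i$ and the nodes of $P_i$ have *index* $i$. Set $U_0=v_n$ on the main path and $U_0=v_i$ on the nonterminal nodes of $P_i$.

Choose a hidden $k$ uniformly from $\{1,\dots,n\}$. The path $P_{k-1}$ has $n$ nonterminal nodes, and its last transition pays $v_{k-1}$. Every other side path has $\lceil c\rceil^2$ nonterminal nodes, and all other rewards are zero. Thus $V^*(x_0)=v_{k-1}$. An evaluation at index $i$ returns the zero function if $i\ge k$, and $U_0$ otherwise. These bounds are valid and satisfy (A1) and (A2).

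The competitor uses $\hat U=wU$. It expands $x_0,\dots,x_{k-1}$ and $P_{k-1}$, and evaluates $x_k$. Since $wv_i<v_{k-1}$ for $i<k-1$, both of its root bounds equal $v_{k-1}$. Its cost is at most $c+2n$.

The algorithm's root upper bound remains at least $v_k>v_{k-1}+1$ until it evaluates a node of index $k$ or exhausts $P_k$. Fix its random choices, and let

$$t=\lfloor\log_2c-4\log_2\log_2c\rfloor.$$

A budget of $tc$ cannot exhaust $P_k$.

For each $\sigma\in\{0,1\}^t$, simulate the algorithm with this budget. Answer its $i$-th evaluation with zero or $U_0$ according to $\sigma_i$, and answer expansions as though every side path were long. Stop early if the algorithm is undefined on these answers. Say that $\sigma$ *touches* $k$ if the simulation evaluates a node of index $k$ or expands $n$ nodes of $P_{k-1}$. Each $\sigma$ touches at most $t+tc/n$ values. The number of touched values is therefore at most

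$$2^t(t+tc/n)=O(c/\log^2c)=o(n).$$

The true run agrees with one of these simulations until it expands the $n$-th node of $P_{k-1}$. So for an untouched $k$ it agrees throughout the budget and evaluates no node of index $k$. Its cost then exceeds $tc$. Averaging over $k$ and the random choices shows that some $k$ has expected cost at least $(1-o(1))tc$. □

Together with Theorem 2 and Corollary 1, this gives the following result.

**Corollary 3.** *Let $J=1$. With deterministic transitions and identical bounds, the optimal competitive ratio for matching a competitor's upper bound is $(1+o(1))\log_2c$, with or without randomization. With stochastic transitions, reusable bounds and any fixed $w>2$, the optimal ratio for closing the gap is $\Theta(\log c)$.*

By contrast, an algorithm that evaluates every node it expands at some fixed depth $d$ has ratio at least $c/2$. Take a complete binary tree of deterministic actions with zero rewards, terminal nodes at depth $d+1$, and all upper bounds equal to 1 elsewhere. Lowering the root bound requires all $2^{d+1}-1$ expansions and no evaluation, but the algorithm pays at least $2^dc$. This applies, with $d$ arbitrarily large, to lazy evaluation and to periodic recomputation with any $\eta_{\min}$.

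Three further examples explain the hypotheses of Theorem 2.

- **The factor $\Delta/\delta$ in (b).** Let the root have one action with $n$ equally likely children, with zero rewards and all nonterminal upper bounds 1. One hidden child leads directly to a terminal node, and the others lead to paths of length $n$. Two expansions prove the bound $1-1/n$. Any algorithm needs expected cost $\Omega(n)$ to get below 1.
- **The threshold 2 in (c).** Take a binary tree of deterministic actions of depth $d$, with nonterminal upper bounds 1 and a single reward of 1 on a hidden last transition. For $w<2$, a competitor with $\hat U=wU$ reaches gap $w-1<1$ in $d$ expansions. Any algorithm needs expected cost $\Omega(2^d)$ to bring its gap below 1.
- **Consistency.** Take a path of length $\lceil c\rceil^2$ with zero rewards, $U_0=1$ and $r_1=0$. Let the expensive bound be 0 at one hidden node among the first $\lfloor c\rfloor$, and $U_0$ elsewhere. The competitor pays at most $2c$, while any algorithm pays $\Omega(c^2)$ in expectation. So without (A1) the ratio is $\Omega(c)$.

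## Conclusion and Future Work

In this paper, we determined the cost of not knowing where tighter bounds are worth computing. Schedules based on depth lose a factor of order $c$. Evaluating weighted centroids of the expanded tree reduces the loss to $(1+o(1))\log_2c$ for deterministic transitions, which is optimal. For stochastic search with reusable bounds, it achieves the optimal order $\log c$ against competitors of any fixed looseness above two.

Several questions remain. For a full ladder of horizons, our overhead is $O(\log^2c)$ while our lower bound is $\Omega(\log c)$. That lower bound treats the bounds as a black box, so an algorithm that exploits the Dirichlet structure might do better. The centroid argument needs a tree, and we do not know the right ratio when equal beliefs are merged into a graph. Finally, we have not evaluated the schedule experimentally.
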